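# Linear and Second-Order Cone Formulations of Private Query Optimization Need Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Under approximate differential privacy, the best Gaussian matrix mechanism for a batch of linear queries over $n$ unit counts solves a semidefinite program with a matrix constraint of order $n$. Yuan, Yang, Zhang and Hao gave a Newton method for this program. They proposed second-order cone programming (SOCP) and further semidefinite relaxations as ways to make it cheaper.

This paper determines how much accuracy such formulations must give up. Consider a formulation whose constraints do not depend on the workload and consist of $N$ semidefinite blocks of order at most $b$, with arbitrary auxiliary variables. We prove that on some workload it loses a factor $\Omega(n/(b\log (Nn)))$ in squared error. For linear programs and SOCPs of size $n^3\le N\le 2^n$ we give a matching construction, so the best ratio is $\Theta(n/\log N)$. If the workload may enter the constraints affinely, the lower bound weakens by the square of its own logarithm. In both models, a constant ratio by SOCP takes size $2^{\Theta(n)}$.

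The proof also shows that a polytope containing the density matrices and having at most twice their Gaussian width has extension complexity $2^{\Omega(n)}$. This is optimal, and improves Fawzi's bound $2^{\Omega(n^{1/3})}$.

## 1. Introduction

Differential privacy [1] protects individuals by perturbing the statistics released about them. When many linear queries are asked together, much of the perturbation can be avoided. The matrix mechanism [2] measures a different set of queries, the *strategy*, and reconstructs the requested *workload* from the measurements. A good strategy can reduce the squared error by a factor as large as the domain size $n$.

Yuan et al. [3] observed that, for Gaussian noise, choosing the strategy is a convex problem. Their solver COA factors dense $n\times n$ matrices in every iteration, and this limits the domains it can handle. They therefore suggested replacing the large semidefinite constraint by second-order cones or smaller semidefinite constraints, as had been done in sensor network localization [4, 5]. This raises a basic question: is the large semidefinite cone a convenience, or is it necessary?

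We show that it is necessary for formulations that handle all workloads and whose constraints are fixed or affine in the workload. For fixed constraints, a naive method is already the best possible. Split the domain into groups of about $\log N$ cells and ignore all correlations between groups. This gives a linear program of size $N$ with ratio $O(n/\log N)$. For $n^3\le N\le 2^n$, no linear program or SOCP of that size does better by more than a constant factor.

The proof constructs a random linear functional on functions of $m$ Gaussian variables. On quadratics it acts like an expectation with covariance $I+\theta(G+G^T)$, where $G$ is a Gaussian matrix. This covariance can be far from positive semidefinite. Nevertheless, on each fixed nonnegative function, the negative part of the functional is exponentially small. A formulation with few small blocks therefore cannot rule the functional out.

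Section 2 gives background and related work. Section 3 defines the formulations and states the results. Section 4 presents the method. Section 5 discusses consequences and scope, and Section 6 concludes. All proofs are in the Appendix. Table 1 lists the notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $W$, $n$ | Workload matrix and its number of columns |
| $N$, $b$ | Number of blocks and their maximum order |
| $\Vert M\Vert,\ \Vert M\Vert_F,\ \Vert M\Vert_*$ | Operator, Frobenius and nuclear norms |
| $\gamma$, $\Vert f\Vert_p$ | Standard Gaussian measure and the $L^p(\gamma)$ norm |
| $f_j$, $\Pi_d f$ | Hermite component of degree $j$, and $\sum_{j\le d}f_j$ |
| $T_\sigma f$ | Noise operator $\sum_j\sigma^jf_j$ |
| $t_+,\ t_-$ | $\max(t,0)$ and $\max(-t,0)$ |
| $c,\ C$ | Positive absolute constants, which may vary |

## 2. Background

### 2.1 Preliminaries

A strategy $A$ whose columns have Euclidean norm at most 1 is described by $X=A^TA$, which lies in
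$$\mathcal E_n=\{X\succeq0:\ \mathrm{diag}(X)\le \mathbf 1\}.$$
Up to a factor depending only on the privacy parameters, its expected squared error is $F_W(X)=\mathrm{tr}(WX^\dagger W^T)$. We set $F_W(X)=\infty$ if a row of $W$ is outside the range of $X$. The program of [3] is
$$\mathrm{opt}(W)=\inf_{X\in\mathcal E_n}F_W(X).\tag{1}$$
In terms of the noise covariance $\Sigma=X^{-1}$, the objective is linear:
$$\mathrm{opt}(W)=\inf\{\langle\Sigma,W^TW\rangle:\ \Sigma\succeq e_ae_a^T\text{ for all }a\}.\tag{2}$$

We use two standard bounds [3, 6, 7]. For every factorization $W=BA$,
$$\|W\|_*^2/n\ \le\ \mathrm{opt}(W)\ \le\ \|B\|_F^2\,\max_a|Ae_a|^2.\tag{3}$$
We also use Gaussian hypercontractivity [8], in the form
$$\|\psi\|_4^2\le\sum_j3^j\|\psi_j\|_2^2.\tag{4}$$
A *Gaussian matrix* has independent $N(0,1)$ entries.

### 2.2 Existing Solutions

**Strategy optimization.** Program (1) can be solved by Newton's method [3] or by a fixed-point iteration [9, 10]. The adaptive mechanism [11] searches only over weighted eigenvectors of the workload. All three use dense matrix operations of order $n$. Methods for much larger domains exploit product structure in the workload [12, 13].

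**Cheaper cones.** Replacing a large semidefinite cone by small ones is a standard technique [4, 5, 14]. Second-order cones in turn have small polyhedral approximations, provided auxiliary variables are allowed [15]. A lower bound therefore cannot rest on counting vertices or facets.

**Approximations of the semidefinite cone.** The closest earlier work is that of Fawzi [16] and of Song and Parrilo [17]. One of their questions concerns sets that contain the density matrices and exceed their Gaussian width by at most a constant factor. Fawzi proved that a linear description needs $\exp(\Omega(n^{1/3}))$ inequalities. Song and Parrilo proved that $\exp(\Omega(\min\{n^{1/3},\sqrt{n/b}\}))$ blocks of order $b$ are needed. Both papers leave tightness open. We improve the exponent to $\Omega(n/b)-\log(2n)$.

**Constraint satisfaction.** Lower bounds for linear and semidefinite formulations of constraint satisfaction problems appear in [18, 19]. Exponential semidefinite bounds for these and other combinatorial problems were obtained recently [20, 21, 22]. Those bounds hold for all semidefinite programs. Program (1) has a small semidefinite description, so our argument must distinguish small blocks from large ones.

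**Borrowed ideas.** The functional of Section 4 is in the style of pseudo-calibration [23, 24]. Lemma 3 uses Gaussian interpolation in the manner of Slepian and Kahane. Lemma 4 was suggested by the theorem of Kothari and Lin [20], which relates lifts to sum-of-squares proofs for a noisy function. We prove that lemma from scratch, along the lines of Itô-calculus proofs of hypercontractivity, but claim no priority for it over [20, 21, 22].

## 3. Problem Formulation and Main Results

**Definition 1.** A convex set $P$ has *size $(N,b)$* if
$$P=\{\pi(z):\ \mathcal A_i(z)\succeq0,\ i=1,\dots,N\}.$$
Here $z$ ranges over an affine space of any finite dimension, $\pi$ is affine, and each $\mathcal A_i$ is an affine map into symmetric matrices of order at most $b$.

Linear programs are the case $b=1$. An SOCP whose cones have total dimension $N$ has size $(O(N),2)$. Conversely, a block of order 2 is a second-order cone.

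**Three kinds of formulation.** Each kind assigns a value to every workload $W\in\mathbb R^{n\times n}$. Shorter workloads are padded with zero rows.

* A *strategy formulation* is a set $P\subseteq\mathcal E_n$, with $\mathrm{val}(W)=\inf_{X\in P}F_W(X)$. The cost of representing the objective is not counted.
* A *covariance formulation* is any set $P$ of symmetric matrices, with $\mathrm{val}(W)=\inf_{\Sigma\in P}\langle\Sigma,W^TW\rangle$. This includes both relaxations and restrictions of (2).
* An *epigraph formulation* is a set $P\subseteq\mathbb R^{n\times n}\times\mathbb R$, with $\mathrm{val}(W)=\inf\{t:(W,t)\in P\}$. Here $W$ enters the constraints affinely, as in the Schur complement program in the appendix of [3].

**Definition 2.** A formulation has *ratio $\alpha$* if $\mathrm{opt}(W)\le\mathrm{val}(W)\le\alpha\,\mathrm{opt}(W)$ for all $W$.

A relaxation with $\mathrm{opt}/\alpha\le\mathrm{val}\le\mathrm{opt}$ takes this form after rescaling, so relaxations are covered.

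**Theorem 1. Lower Bound.** *Suppose a formulation of size $(N,b)$ has ratio $\alpha$, and let $k=b\ln(2Nn)$. For a strategy or covariance formulation,*
$$\alpha\ge c\,\frac nk.$$
*For an epigraph formulation,*
$$\alpha\ge c\,\frac{n/k}{\ln^2(e+n/k)}.$$

**Theorem 2. Upper Bound.** *For every integer $1\le\ell\le n$, each of the following attains ratio $4\lceil n/\ell\rceil$:*

1. *strategy and covariance formulations of size $(n^2C^\ell,1)$;*
2. *an epigraph formulation of size $(n^2C^\ell,2)$;*
3. *strategy and covariance formulations of size $(2n,\ell)$.*

Thus, for large $n$, $b\le2$ and $n^3\le N\le2^n$, the best ratio of a strategy or covariance formulation is $\Theta(n/\log N)$. For all three kinds, a sufficiently large constant ratio is attained by an SOCP of size $2^{O(n)}$, and every constant ratio needs size $2^{\Omega(n)}$.

The method also gives results that do not mention privacy. Let $\mathcal D_n=\{X\succeq0:\mathrm{tr}X=1\}$. Let $w(K)=\mathbb E\sup_{X\in K}\langle G,X\rangle$, where $G$ is a Gaussian matrix. Recall that $w(\mathcal D_n)=\Theta(\sqrt n)$.

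**Theorem 3. Gaussian Width and Nuclear Norm.** *Let $n\ge2$, let $K$ have size $(N,b)$, and let $k=b\ln(2Nn)$.*

*(a) If $K$ consists of symmetric matrices of trace one and contains $\mathcal D_n$, then*
$$w(K)\ge\frac{c\,n}{\sqrt k\,\ln(e+n/k)}.$$

*(b) If $K\subseteq\mathbb R^{n\times n}$ contains $uv^T$ for all $u,v\in\{\pm1\}^n$, then*
$$\sup_{M\in K}\|M\|_*\ge\frac{c\,n^{3/2}}{\sqrt k\,\ln(e+n/k)}.$$

## 4. The Lower Bound Method

We start from the standard factorization of valid inequalities [25].

**Lemma 1.** *Let $P\ne\emptyset$ be as in Definition 1, and let $a$ be an affine function that is nonnegative on $P$. There are a scalar $B_0\ge0$ and matrices $B_i\succeq0$ such that $a(\pi(z))=B_0+\sum_i\langle B_i,\mathcal A_i(z)\rangle$ for all feasible $z$.*

### 4.1 A Random Functional

Let $G$ be an $m\times m$ Gaussian matrix and let $s>0$. For a polynomial $F$ on $\mathbb R^m$, define
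$$\Lambda_G(F)=\int\exp\Big(s\sum_{a,a'}G_{aa'}\partial_a\partial_{a'}-\frac{s^2}2\Delta^2\Big)F\;d\gamma .$$
The exponential series terminates on polynomials. For symmetric $Y$,
$$\Lambda_G(1)=1,\qquad\Lambda_G(x^TYx)=\mathrm{tr}Y+2s\langle G,Y\rangle.$$

**Lemma 2.** $\displaystyle\mathbb E\,\Lambda_G(F)^2=\sum_j\frac{(2j)!}{j!}\,s^{2j}\,\|F_{2j}\|_2^2.$

The next lemma is the main new step. Its constants do not depend on $m$.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1/4]$ with the following property. If $d\ge1$ and $s^2=c_0/d$, then every polynomial $\psi$ of degree at most $d$ satisfies*
$$\mathbb E\,\big(\Lambda_G(\psi^2)\big)_-^2\le4^{-d}\|\psi\|_2^4.$$

It is essential that $\psi$ is fixed before $G$ is drawn. When $m\gg d$, the functional is typically negative on the square of some linear function.

### 4.2 From Squares to Nonnegative Functions

The functions supplied by Lemma 1 need not be sums of squares of low degree. The following lemma closes this gap, at the price of some noise.

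**Lemma 4.** *Let $q$ be a polynomial on $\mathbb R^m$ and let $\nu\ge0$. Suppose that*
$$\int q\psi^2\,d\gamma\le\nu\sum_j12^j\|\psi_j\|_2^2\quad\text{for every polynomial }\psi.$$
*Then for $p\ge3$ and $\beta^2=1/(1200p)$,*
$$\|(T_\beta q)_+\|_p\le\nu\exp(2me^{-p}/p).$$

### 4.3 Theoretical Analysis

Given $k\ge b\ln(2Nb)$ and a large absolute constant $C_0$, set
$$d=\lceil C_0k\rceil,\quad s^2=c_0/d,\quad p=4\ln(e+m/k),\quad\beta^2=\frac1{1200p},\quad\theta=s\beta^2.$$
Define $Z_G(f)=\Lambda_G(\Pi_{2d}T_\beta f)$ for $f\in L^2(\gamma)$. Then
$$Z_G(1)=1,\qquad Z_G(x^TYx)=\mathrm{tr}Y+2\theta\langle G,Y\rangle,\tag{5}$$
and
$$\frac{c}{\sqrt k\,\ln(e+m/k)}\le\theta\le\frac1{4800}.\tag{6}$$

**Lemma 5.** *Let $A_0,\dots,A_N$ be measurable maps from $\mathbb R^m$ to positive semidefinite matrices of order at most $b$. With probability at least $0.99$,*
$$Z_G(S)\ge-\tfrac14\|S\|_2$$
*holds simultaneously for all $S\in L^2(\gamma)$ of the form $S(x)=\sum_i\langle A_i(x),B_i\rangle$ with $B_i\succeq0$.*

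It follows that no matrix in a small formulation can adapt to a random batch of order $k$ queries.

**Lemma 6.** *Let $P$ be a set of positive semidefinite $n\times n$ matrices of size $(N,b)$. Let $k\ge b\ln(2Nb)$ and $r\ge C_1k$, where $C_1$ is a large absolute constant. Each of the following holds with probability at least $0.96$.*

1. *For an $r\times n$ Gaussian matrix $W$, every $X\in P$ satisfies $\mathrm{tr}(WXW^T)\le102\,r\,\mathrm{tr}X$.*
2. *For a $3r\times n$ Gaussian matrix $W$, every $X\in P$ satisfies $\mathrm{tr}(WXW^T)\ge r\,\mathrm{tr}X/34$.*

For $r=\lceil C_1k\rceil$, this uses Lemma 5 only in dimension $m=O(k)$. The logarithm in (6) is then a constant, which is why the first bound of Theorem 1 has no extra loss.

The upper bound needs one more lemma.

**Lemma 7.** *For every $\ell$ there is a set $\mathcal Z\subset\mathbb R^\ell$ of at most $C^\ell$ vectors such that $\mathrm{cone}\{zz^T:z\in\mathcal Z\}$ contains every $Y\succ0$ with $\mathrm{tr}Y-\ln\det Y\le4\ell$.*

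## 5. Consequences

**Polynomial-size SOCP.** The identity strategy, which adds independent noise to each unit count, has ratio $n$. A polynomial-size SOCP improves on this worst-case ratio by a factor of at most $O(\log n)$ as a strategy or covariance formulation. As an epigraph formulation, it improves on it by at most $O(\log^3n)$.

**Smaller semidefinite blocks.** With polynomially many blocks, a constant ratio requires blocks of order $\Omega(n/\log n)$ in all three models. This covers constraints on principal submatrices, factor-width cones and chordal decompositions, whenever the pattern is fixed in advance.

**Polyhedral approximation.** Take $b=1$ in Theorem 3(a). Then $w(K)\le2w(\mathcal D_n)$ forces $N\ge2^{\Omega(n)}$. The usual construction from a net of the sphere has size $2^{O(n)}$, so this settles the tightness question for Theorem 2 of [16].

**Scope.** These are bounds on the size of formulations, not on running time. They do not cover methods that build their constraints nonlinearly from $W$, such as the adaptive mechanism or column generation. Nor do they cover formulations designed for a restricted class of workloads.

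## 6. Conclusions and Future Work

The convexity found in [3] makes the optimal Gaussian strategy computable. We have shown that its large semidefinite constraint cannot be replaced by a subexponential linear program or SOCP with a constant worst-case ratio, when the constraints are fixed or affine in the workload.

Three questions remain. (i) Can $b\log N$ in Theorem 1 be replaced by $b+\log N$? Theorem 2 shows that this would be best possible for strategy and covariance formulations. (ii) Can the factor $\ln^2(e+n/k)$ be removed for epigraph formulations? A version of Lemma 4 with constant $\beta$ and no dependence on $m$ would suffice. (iii) Which workload classes admit small formulations?

# Appendix

## A. Technical Proofs

### Proof of Lemma 1

Restrict $z$ to the affine hull of the feasible set, and let $z_0$ be a relative interior point. A vector in the kernel of $\mathcal A_i(z_0)$ is in the kernel of $\mathcal A_i(z)$ for all feasible $z$, and hence on the whole hull. We may therefore compress $\mathcal A_i$ to the range of $\mathcal A_i(z_0)$.

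The compressed system is strictly feasible. So the problem of minimizing $a\circ\pi$ has an attained dual optimum with no duality gap. This gives the identity, with $B_0$ equal to the infimum. ∎

### Proof of Lemma 2

Since $\Delta^2=\sum_{a,a'}(\partial_a\partial_{a'})^2$, the generating function of the Hermite polynomials gives
$$\Lambda_G(F)=\sum_j\frac{s^j}{j!}\Big\langle H_j(G),\int\nabla^{2j}F\,d\gamma\Big\rangle.$$
Here $H_j(G)$ is the $j$-th Hermite tensor of the vector $G\in\mathbb R^{m^2}$. The terms are orthogonal, and $\mathbb E\langle H_j(G),U\rangle^2=j!\,|U|^2$ for a symmetric tensor $U$. Finally, $|\int\nabla^{2j}F\,d\gamma|^2=(2j)!\,\|F_{2j}\|_2^2$. ∎

### Proof of Lemma 3

We compare the Gaussian matrix with two scalar Gaussians, for which positivity can be checked directly.

**Step 1: interpolation.** Consider polynomials $K(x,y)$ of degree at most $d$ in each of $x,y\in\mathbb R^m$. On this space define the commuting nilpotent operators
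$$D_{aa'}=(\partial_{x_a}+\partial_{y_a})(\partial_{x_{a'}}+\partial_{y_{a'}}),\qquad\Gamma=\sum_a\partial_{x_a}\partial_{y_a}.$$
Let $g,g'$ be standard Gaussians, independent of each other and of $G$. For $t\in[0,1]$ put
$$U_t=s\sqrt t\sum G_{aa'}D_{aa'}-\frac{s^2t}2\sum D_{aa'}^2,$$
$$V_t=9s\sqrt{1-t}\,\Big(g\Gamma+\frac{g'\Gamma^2}d\Big)-\frac{81s^2(1-t)}2\Big(\Gamma^2+\frac{\Gamma^4}{d^2}\Big).$$
Define
$$L_t(K)=\int(e^{U_t+V_t}K)(x,x)\,d\gamma(x),\qquad Q_t(\psi)=L_t(\psi\otimes\psi).$$
The bilinear form $L_t(\phi\otimes\chi)$ is symmetric, and $Q_1(\psi)=\Lambda_G(\psi^2)$. Let
$$H(t)=\max\{\mathbb E\,Q_t(\psi)_-^2:\ \deg\psi\le d,\ \|\psi\|_2=1\}.$$
This function is continuous. We must show that $H(1)\le4^{-d}$.

Fix a unit $\psi$ and let $K=\psi\otimes\psi$. The operators $e^{U_t}$ and $e^{V_t}$ have the laws of independent exponential martingales at times $t$ and $1-t$. For $\varphi\in C^2$ with bounded second derivative, Itô's formula in each time parameter gives
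$$\frac d{dt}\mathbb E\varphi(Q_t(\psi))=\frac{s^2}2\,\mathbb E\,\varphi''(Q_t(\psi))\Big[\sum_{a,a'}L_t(D_{aa'}K)^2-81L_t(\Gamma K)^2-\frac{81}{d^2}L_t(\Gamma^2K)^2\Big].\tag{7}$$

**Step 2: bounding the bracket when $Q_t(\psi)<0$.** We drop the subscript $t$. Let $u,v$ be independent uniform sign vectors, and set
$$B(u,v)=\sum u_av_{a'}L(D_{aa'}K)=2L(\partial_u\psi\otimes\partial_v\psi)+2L(\psi\otimes\partial_u\partial_v\psi).$$
A Rademacher sum $\xi$ with coefficients in a Hilbert space satisfies $\mathbb E|\xi|^4\le3(\mathbb E|\xi|^2)^2$. Applying this twice gives $\mathbb E_{u,v}B^4\le9(\mathbb E_{u,v}B^2)^2$. By Hölder's inequality,
$$\sum L(D_{aa'}K)^2=\mathbb E_{u,v}B^2\le9\,(\mathbb E_{u,v}|B|)^2.\tag{8}$$

For any $\phi$ and $\chi$, expanding $Q(\phi\pm\chi)$ gives
$$2|L(\phi\otimes\chi)|\le Q(\phi)+Q(\chi)+Q(\phi+\chi)_-+Q(\phi-\chi)_-.$$
Apply this to the pairs $(\partial_u\psi,\partial_v\psi)$ and $(\sqrt d\,\psi,\ \partial_u\partial_v\psi/\sqrt d)$. Denote the four sums and differences by $\chi_1,\dots,\chi_4$. We have
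$$\mathbb E_uQ(\partial_u\psi)=L(\Gamma K),\qquad\mathbb E_{u,v}Q(\partial_u\partial_v\psi)=L(\Gamma^2K).$$
Hence, when $Q(\psi)<0$,
$$\mathbb E_{u,v}|B|\le2L(\Gamma K)+\frac1dL(\Gamma^2K)+\sum_{l=1}^4\mathbb E_{u,v}Q(\chi_l)_-.$$
The coefficients $(2,1,1,1,1,1)$ have squares summing to 9. By Cauchy–Schwarz and (8), the bracket in (7) is then at most $81\sum_l\mathbb E_{u,v}Q(\chi_l)_-^2$.

**Step 3: Grönwall's inequality.** Each $\chi_l$ has degree at most $d$ and is independent of $G,g,g'$. Therefore
$$\mathbb E\,Q_t(\chi_l)_-^2\le H(t)\,\mathbb E_{u,v}\|\chi_l\|_2^4.$$
We have $\mathbb E\|\partial_u\psi\|_2^2\le d$ and $\mathbb E\|\partial_u\partial_v\psi\|_2^2\le d^2$. The fourth moment inequality above then gives $\mathbb E\|\chi_l\|_2^4\le Cd^2$.

Take $\varphi$ vanishing on $[0,\infty)$ with $\varphi''(z)=2\min(1,z_-/\varepsilon)$. Integrate (7) and let $\varepsilon\to0$, so that $\varphi(z)$ increases to $z_-^2$. Maximizing over $\psi$ gives $H(t)\le H(0)+Cs^2d^2\int_0^tH$. Hence
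$$H(1)\le e^{Cc_0d}H(0).\tag{9}$$

**Step 4: the scalar endpoint.** We have
$$\int(\Gamma^lK)(x,x)\,d\gamma=\sum_{j\ge l}\frac{j!}{(j-l)!}\|\psi_j\|_2^2.$$
It follows that $Q_0(\psi)=\sum_{j\le d}\kappa_j\|\psi_j\|_2^2$, where
$$\sum_j\kappa_j\frac{z^j}{j!}=\exp(a_1z+a_2z^2+a_4z^4),$$
$$a_1=1+9sg,\qquad a_2=\frac{9sg'}d-\frac{81s^2}2,\qquad a_4=-\frac{81s^2}{2d^2}.$$
Thus $\kappa_0=1$ and
$$\kappa_{j+1}=a_1\kappa_j+2a_2\,j\,\kappa_{j-1}+4a_4\,j(j-1)(j-2)\,\kappa_{j-3}.$$

Assume $c_0\le1/8100$. On the event $|g|,|g'|\le1/(180s)$ we have
$$a_1\ge0.95,\qquad2d|a_2|\le0.11,\qquad4d^3|a_4|\le0.02.$$
Since $0.95-2(0.11)-8(0.02)>1/2$, induction gives $\kappa_{j+1}\ge\kappa_j/2>0$ for $j<d$. So $Q_0(\psi)\ge0$ outside an event of probability at most $4e^{-cd/c_0}$.

The recurrence always gives $|\kappa_j|\le Y^j$ for $j\le d$, where $Y=2+9s|g|+18s|g'|$. Also $(\mathbb EY^{4d})^{1/(4d)}\le2+54s\sqrt d\le3$. By Cauchy–Schwarz,
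$$H(0)\le2\cdot9^d\,e^{-cd/(2c_0)}.$$
The constants $c$ and $C$ do not depend on $c_0$. For small enough $c_0$, (9) gives $H(1)\le4^{-d}$. ∎

### Proof of Lemma 4

**Step 1: a flow of polynomials.** Put $\sigma_t=e^{-t}/\sqrt{12e}$ and $\tau=2\beta^2/(1-e^{-2})$. For $t\in[0,1]$,
$$\sigma_t^2\le1/4,\qquad\tau\le\sigma_t^2/(2p).\tag{10}$$
Let $\omega$ be a Brownian motion in $\mathbb R^m$. The coordinates of $w_t=\sqrt\tau\int_0^te^{-u}d\omega_u$ have variance $v_t=\tau(1-e^{-2t})/2$. Define
$$q^{(t)}(x)=\int q\Big(e^{-t}x+w_t+\sqrt{1-e^{-2t}-v_t}\;z\Big)\,d\gamma(z).$$
Write $\mathcal N=x\cdot\nabla-\Delta=\sum_a\partial_a^*\partial_a$, where $\partial_a^*=x_a-\partial_a$. Itô's formula gives
$$dq^{(t)}=-\mathcal Nq^{(t)}\,dt+\sqrt\tau\sum_a\partial_aq^{(t)}\,d\omega_a.$$
This is a linear equation in a fixed finite-dimensional space, so all moments are bounded on $[0,1]$. Moreover $q^{(0)}=q$. Since $v_1=\beta^2$, the variable $\int q^{(1)}d\gamma$ has the law of $T_\beta q$ under $\gamma$.

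**Step 2: a potential.** Fix a degree $D$. For a polynomial $f$, let $Q_\sigma(f)$ be the symmetric operator on polynomials of degree at most $D$ given by
$$\langle\phi,Q_\sigma(f)\chi\rangle=\int f\,(T_\sigma\phi)(T_\sigma\chi)\,d\gamma.$$
Let $\varphi(\lambda)=\lambda_+^p$, and let $\Phi_t=\mathrm{tr}\,\varphi(Q_{\sigma_t}(q^{(t)}))$.

The hypothesis gives $Q_{\sigma_0}(q)\preceq\nu e^{-\mathcal N}$. Therefore
$$\Phi_0\le\nu^p(1-e^{-p})^{-m}\le\nu^p\exp(2me^{-p}).$$
Testing on the constant polynomial gives $\mathbb E\Phi_1\ge\|(T_\beta q)_+\|_p^p$. It remains to show that $\mathbb E\Phi_1\le\Phi_0+o(1)$ as $D\to\infty$.

**Step 3: the drift of the potential.** Fix $t$, and write $\sigma=\sigma_t$, $f=q^{(t)}$ and $Q=Q_\sigma(f)$. Let $(\phi_j)$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_j$. Put
$$A^a_{ij}=\langle\phi_i,\partial_a\phi_j\rangle,\qquad B^a_{ij}=\langle\phi_i,Q_\sigma(\partial_af)\phi_j\rangle.$$

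The product rule and the identity $\partial_aT_\sigma=\sigma T_\sigma\partial_a$ give
$$Q_\sigma(-\mathcal Nf)=2\sigma^2\sum_a\partial_a^*Q\partial_a-\mathcal NQ-Q\mathcal N$$
as quadratic forms. The change in $\sigma_t$ contributes another $-\mathcal NQ-Q\mathcal N$. By the Daleckii–Krein formula, the drift of $\Phi_t$ is $I_1+I_2$, where
$$I_1=\sum_{a,i,j}\varphi'(\lambda_j)(2\sigma^2\lambda_i-4\lambda_j)(A^a_{ij})^2,\qquad I_2=\frac\tau2\sum_{a,i,j}\varphi'[\lambda_i,\lambda_j]\,(B^a_{ij})^2.$$
Here $\varphi'[\cdot,\cdot]$ is the divided difference of $\varphi'$.

Integration by parts gives $\int(\partial_af)\phi\chi\,d\gamma=\int f\,[(\partial_a^*\phi)\chi-\phi\,\partial_a\chi]\,d\gamma$. Consequently
$$\sigma B^a_{ij}=M^a_{ij}+R^a_{ij},\qquad M^a_{ij}=(\lambda_j-\sigma^2\lambda_i)A^a_{ij},\tag{11}$$
where $R^a=\Pi_D\partial_a(I-\Pi_D)T_\sigma fT_\sigma\Pi_D$ and $f$ acts by multiplication.

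By (4), $\|Q\|\le\|f\|_4$ and $\|R^a\|\le\sqrt{D+1}\,\sigma^{D+1}\|f\|_4$. The rank of $R^a$ is at most $(D+1)^m$. Thus
$$\eta=\|Q\|^{p-2}\sum_a\|R^a\|_F^2$$
has expectation tending to zero as $D\to\infty$, uniformly in $t$. Below, the constant in $O(\eta)$ depends only on $p$.

**Step 4: the drift is at most $O(\eta)$.** Define the following sum of nonnegative terms:
$$\mathcal G=\sum_a\ \sum_{\lambda_i\le\lambda_j,\ \lambda_j>0}\frac{\varphi'(\lambda_j)\,(M^a_{ij})^2}{\lambda_j-\sigma^2\lambda_i}.$$

Suppose $\lambda_i\le\lambda_j$ and $\lambda_j>0$. Then
$$\varphi'[\lambda_i,\lambda_j]\le\frac{p\,\varphi'(\lambda_j)}{\lambda_j-\sigma^2\lambda_i}.$$
Indeed, the left side is at most $\varphi''(\lambda_j)$ when $\lambda_i\ge0$, and it equals $\varphi'(\lambda_j)/(\lambda_j-\lambda_i)$ otherwise. The symmetry of $B^a$, together with (11) and (10), now gives
$$I_2\le\frac{2\tau p}{\sigma^2}\,\mathcal G+O(\eta)\le\mathcal G+O(\eta).$$

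In $I_1$, the terms with $\lambda_i\le\lambda_j$ sum to at most $-2\mathcal G$. Any other term is positive only if $\sigma^2\lambda_i>2\lambda_j>0$. In that case
$$|M^a_{ij}|\ge\tfrac12\sigma^2\lambda_i|A^a_{ij}|,\qquad\varphi'(\lambda_j)\le\tfrac14\sigma^4\varphi'(\lambda_i),$$
where the second inequality uses $p\ge3$. The term is therefore at most $2\sigma^2\varphi'(\lambda_i)(M^a_{ij})^2/\lambda_i$.

The symmetry of $B^a$ gives $M^a_{ij}=M^a_{ji}+R^a_{ji}-R^a_{ij}$. So, up to errors summing to $O(\eta)$, the term is at most
$$4\sigma^2\varphi'(\lambda_i)(M^a_{ji})^2/\lambda_i.$$
Since $4\sigma^2\le1$, this is at most the term of $\mathcal G$ with indices $(a,j,i)$. Each term of $\mathcal G$ is used at most once, so $I_1\le-\mathcal G+O(\eta)$.

Hence $I_1+I_2\le O(\eta)$. Taking expectations, integrating over $t$ and letting $D\to\infty$ completes the proof. ∎

### Proof of Lemma 5

The numbers $\theta^{2j}(2j)!/j!$ and $s^{2j}(2j)!/j!$ are nonincreasing for $0\le j\le d$, because $4ds^2\le1$. By Lemma 2, the maps $f\mapsto\Lambda_G(\Pi_{2d}f)$ and $f\mapsto Z_G(f)$ are contractions from $L^2(\gamma)$ to square-integrable functions of $G$.

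**Step 1: one function.** We claim that
$$\mathbb E\,Z_G(f)_-^2\le9e^{-d}\|f\|_2^2\qquad\text{for every }f\ge0\text{ in }L^2(\gamma).\tag{12}$$
Let $h(G)\ge0$ satisfy $\mathbb Eh^2\le1$. There is a polynomial $q$ of degree at most $2d$ with $\|q\|_2\le1$ such that
$$\int qF\,d\gamma=-\mathbb E\,h(G)\Lambda_G(\Pi_{2d}F)\quad\text{for all }F\in L^2(\gamma).$$

Let $\psi$ be a polynomial with $\sum_j12^j\|\psi_j\|_2^2\le1$. Write $\psi'=\Pi_d\psi$ and $\psi''=\psi-\psi'$. Lemma 3 gives $\int q\psi'^2d\gamma\le2^{-d}$. Inequality (4) gives $\|\psi'\|_4\le1$ and $\|\psi''\|_4\le2^{-d-1}$. Hence $\int q\psi^2d\gamma\le3\cdot2^{-d}$.

Our choice of $p$ gives $2me^{-p}/p\le k/(2e^3)\le d/40$. By Lemma 4,
$$\|(T_\beta q)_+\|_2\le3\cdot2^{-d}e^{d/40}\le3e^{-d/2}.$$
Therefore
$$-\mathbb E\,h(G)Z_G(f)=\int(T_\beta q)f\,d\gamma\le3e^{-d/2}\|f\|_2.$$
Taking the supremum over $h$ proves (12).

**Step 2: all functions from the blocks.** Let $M=2Nb$ and $f_{i,z}(x)=z^TA_i(x)z$. The quantity $|z|_i=\|f_{i,z}\|_2^{1/2}$ is the $L^4$ norm of $|A_i^{1/2}z|$, so it is a seminorm on the subspace where it is finite. By Cauchy–Schwarz,
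$$\|f_{i,z}-f_{i,z'}\|_2\le|z-z'|_i\,|z+z'|_i.$$

For each $i$, the square-integrable $f_{i,z}$ span a space of dimension at most $b^2$. Summing over an orthonormal basis shows that the squared norm of $Z_G$ on this space has expectation at most $b^2$. By Markov's inequality, all $N+1$ of these norms are at most $20M$, except with probability $1/400$.

For each $i$, take a $1/(320M^2)$-net of $\{|z|_i=1\}$ with at most $(960M^2)^b$ points. By (12), the probability that some net point has $Z_G(f_{i,z})<-1/(8M)$ is at most
$$M\,(960M^2)^b\cdot576M^2e^{-d}.$$
This is at most $1/400$ when $C_0$ is large, since $d\ge C_0b\ln M$.

Outside these two events, $Z_G(f_{i,z})\ge-\|f_{i,z}\|_2/(4M)$ whenever $f_{i,z}\in L^2(\gamma)$. Diagonalizing the $B_i$ writes $S$ as a sum of at most $M$ functions $f_{i,z}$, each lying between $0$ and $S$. Summing gives the lemma. ∎

### Proof of Lemma 6

Assume $P\neq\emptyset$. Let $m=4r$, and fix an $n\times m$ matrix $J$. For $x\in\mathbb R^m$, the function $X\mapsto x^TJ^TXJx$ is nonnegative on $P$. Let $A_0(x),\dots,A_N(x)$ be its multipliers of least norm in Lemma 1. They are semialgebraic in $x$, hence measurable.

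For every $X\in P$, put $Y=J^TXJ$. The function $S(x)=x^TYx$ then has the form required in Lemma 5, and $\|S\|_2\le\sqrt3\,\mathrm{tr}Y$.

Let $H=-(G+G^T)/2$. By Lemma 5 and (5), with probability at least $0.99$,
$$\langle H,J^TXJ\rangle\le\theta^{-1}\,\mathrm{tr}(J^TXJ)\quad\text{for all }X\in P.\tag{13}$$
For large $C_1$, (6) gives $\theta^{-1}\le\sqrt m/8$.

Now take $J$ Gaussian and independent of $G$. Let $h_1\ge\dots\ge h_m$ be the eigenvalues of $H$, with orthonormal eigenvectors $o_l$. The vectors $g_l=Jo_l$ are independent standard Gaussians.

The spectrum of $H/\sqrt m$ converges to the semicircle law on $[-\sqrt2,\sqrt2]$, and its norm converges to $\sqrt2$. That law gives mass more than $1/3$ to $[1/4,\infty)$. So for large $C_1$, with probability at least $0.99$, we have $h_r\ge\sqrt m/4$ and $h_m\ge-2\sqrt m$. Combining this with (13), with probability at least $0.98$,
$$\sum_{l\le r}g_l^TXg_l\le17\sum_{l>r}g_l^TXg_l\quad\text{for all }X\in P.\tag{14}$$

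For part 1, let $W$ have rows $g_1,\dots,g_r$. Condition on a value of $W$ for which some $X\in P$ violates the claim. By Markov's inequality, $\sum_{l>r}g_l^TXg_l\le6r\,\mathrm{tr}X$ with conditional probability at least $1/2$, and then (14) fails. Such values of $W$ therefore have probability at most $0.04$.

For part 2, let $W$ have rows $g_{r+1},\dots,g_{4r}$, and condition in the same way. The sum $\sum_{l\le r}g_l^TXg_l$ has mean $r\,\mathrm{tr}X$ and variance at most $2r(\mathrm{tr}X)^2$. It is at least $r\,\mathrm{tr}X/2$ with probability at least $1-8/r\ge1/2$, and then (14) fails again. ∎

### Proof of Lemma 7

The sets $E_M=\{z:z^TMz<0\}$, for symmetric $M$, have VC dimension at most $\ell^2$. By the $\varepsilon$-net theorem [26], there is a set $\mathcal Z$ of size $O(\ell^2\varepsilon^{-1}\log(1/\varepsilon))$ that meets every $E_M$ with $\gamma(E_M)\ge\varepsilon$. Take $\varepsilon=e^{-180\ell}$.

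Suppose a matrix $Y$ as in the statement lies outside the cone. By separation there is $M$ with $\langle M,Y\rangle<0$ and $\mathcal Z\cap E_M=\emptyset$.

Let $\mu=N(0,Y)$. Under $\mu$, the centered quadratic form $\xi=z^TMz-\langle M,Y\rangle$ satisfies $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$. Hölder's inequality gives $(\mathbb E\xi_-)^2\ge\mathbb E\xi^2/60$. Hence $\mu(E_M)\ge\mu(\xi\le0)\ge1/60$.

The relative entropy of $\mu$ with respect to $\gamma$ is at most $2\ell$. By data processing,
$$\mu(E_M)\ln(1/\gamma(E_M))\le2\ell+\ln2.$$
Thus $\gamma(E_M)\ge\varepsilon$, a contradiction. ∎

## B. Proofs of the Main Theorems

If $b>n$, Theorems 1 and 3 are trivial for small $c$. We assume $b\le n$, so that $k=b\ln(2Nn)$ is admissible in Section 4.3. By decreasing $c$, we may also assume that $n$ is large.

### Proof of Theorem 3

**(a)** Take $m=n$. Let $G_0$ be the traceless part of $(G+G^T)/2$, and let $h=\sup_{X\in K}\langle G_0,X\rangle\ge0$. Then $w(K)=\mathbb Eh$, and we may assume $h<\infty$ almost surely.

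For $x\ne0$, let $z(x)$ be the feasible point of least norm that projects to $xx^T/|x|^2$. Apply Lemma 1 to $h-\langle G_0,X\rangle$, evaluate at $z(x)$, and multiply by $|x|^2$. This shows that
$$S(x)=x^T(hI-G_0)x$$
has the form in Lemma 5, with $A_0(x)=|x|^2$ and $A_i(x)=|x|^2\mathcal A_i(z(x))$. These maps do not depend on $G$.

Since $S\ge0$, we have $\|S\|_2\le\sqrt3\,hn$. By Lemma 5 and (5), with probability at least $0.99$,
$$hn+2\theta\,\big(h\,\mathrm{tr}G-\|G_0\|_F^2\big)\ge-hn/2.$$
With probability at least $0.9$, we also have $2\theta\,\mathrm{tr}G\le n/2$ and $\|G_0\|_F^2\ge n^2/4$. On both events, $h\ge\theta n/4$. Now use (6).

**(b)** Let $\rho=\sup_{M\in K}\|M\|_*$, which we may assume is finite. Note that $\rho\ge n$. Take $m=2n$, with variables $(x,y)$, and let $M(x,y)=\mathrm{sgn}(x)\,\mathrm{sgn}(y)^T$. Fix a feasible preimage for each of its finitely many values.

For $\|O\|\le1$, the function $\rho-\langle O,\cdot\rangle$ is nonnegative on $K$. By Lemma 1, $S=\rho-\langle O,M(x,y)\rangle$ has the form in Lemma 5, with maps $A_i$ that do not depend on $O$. Also $\|S\|_2\le2\rho$.

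Let $\widehat M$ be obtained by applying $Z_G$ to each entry of $M(x,y)$. With probability at least $0.99$, we have $\langle O,\widehat M\rangle\le3\rho/2$ for all such $O$. That is,
$$\|\widehat M\|_*\le3\rho/2.$$

The Hermite expansion of $\mathrm{sgn}(x_a)\,\mathrm{sgn}(y_{a'})$ is $\frac2\pi x_ay_{a'}$ plus terms of degree at least 4. By (5) and Lemma 2,
$$\widehat M=\frac{2\theta}\pi G'+E,\qquad\mathbb E\|E\|_F^2\le12\,\theta^4n^2,$$
where $G'$ has independent $N(0,2)$ entries.

With probability at least $0.9$,
$$\|G'\|_F^2\ge n^2,\qquad\|G'\|\le4\sqrt n,\qquad\|E\|_F\le35\,\theta^2n.$$
We have $\|G'\|_*\ge\|G'\|_F^2/\|G'\|$ and $\|E\|_*\le\sqrt n\,\|E\|_F$. Hence
$$\|\widehat M\|_*\ge\Big(\frac1{2\pi}-35\theta\Big)\theta n^{3/2}\ge\theta n^{3/2}/7.$$
Now use (6). ∎

### Proof of Theorem 1

Let $r=\lceil C_1k\rceil$. If $3r>n$, both bounds follow from $\alpha\ge1$, so assume $3r\le n$.

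Let $W$ be an $R\times n$ Gaussian matrix, with $R\in\{r,3r\}$. Since $r\ge C_1\ln(2n)$, with probability at least $0.9$ every column has squared norm between $R/2$ and $2R$. In that case $\|W\|_F^2\ge Rn/2$. Applying (3) with $B=I$ also gives $\mathrm{opt}(W)\le2R^2$.

**Strategy formulations.** Take $R=r$, and choose $W$ that also satisfies part 1 of Lemma 6. Every $X\in P$ has trace at most $n$. If $F_W(X)$ is finite, Cauchy–Schwarz gives
$$F_W(X)\ge\frac{\|W\|_F^4}{\mathrm{tr}(WXW^T)}\ge\frac{rn}{408}.$$
Hence $\alpha\ge n/(816r)$.

**Covariance formulations.** Since $\mathrm{val}\ge0$ on all workloads, every $\Sigma\in P$ is positive semidefinite. Also $\mathrm{tr}\,\Sigma\ge\mathrm{val}(I)\ge\mathrm{opt}(I)=n$. Take $R=3r$, and choose $W$ that also satisfies part 2 of Lemma 6. Then $\mathrm{val}(W)\ge rn/34$, so $\alpha\ge n/(612r)$.

**Epigraph formulations.** The set
$$K=\{\sqrt n\,W:\ (W,t)\in P\text{ for some }t\le2\alpha\}$$
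has size $(N+1,b)$. By (3), $\mathrm{opt}(uv^T/\sqrt n)\le1$ for sign vectors $u,v$, so $K$ contains every $uv^T$. Also by (3), every $M\in K$ has $\|M\|_*\le n\sqrt{2\alpha}$. Theorem 3(b) gives the claim. ∎

### Proof of Theorem 2

Split the coordinates into $g=\lceil n/\ell\rceil$ groups of size at most $\ell$. Given $X\in\mathcal E_n$, let $X'$ be its block-diagonal part. By Cauchy–Schwarz, $X\preceq gX'$. Therefore $Y=(X'+I)/2$ lies in $\mathcal E_n$ and satisfies $F_W(Y)\le2g\,F_W(X)$.

For each group $B$, let $\mathcal C_B$ be the cone of Lemma 7 in dimension $|B|$.

**Strategy formulation.** Let $P$ consist of the block-diagonal matrices with diagonal at most 1 and blocks in the cones $\mathcal C_B$. Each block $Y_B$ has trace at most $|B|$ and eigenvalues at least $1/2$. So $Y\in P$, and the ratio is at most $2g$. The description uses at most $gC^\ell+n$ inequalities.

**Covariance formulation.** Let $P$ consist of the block-diagonal $\Sigma$ such that $\Sigma_B-e_ae_a^T\in\mathcal C_B$ for every $B$ and every $a\in B$. This uses at most $nC^\ell$ inequalities, and (2) gives $\mathrm{val}\ge\mathrm{opt}$.

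Since $Y_{aa}\le1$ and $Y_B\succeq I/2$,
$$Y_B^{-1}\preceq2Y_B^{-1}-e_ae_a^T\preceq4I.$$
Hadamard's inequality gives $\det Y_B^{-1}\ge1$. By Lemma 7, $2Y^{-1}\in P$, and the ratio is at most $4g$.

**Epigraph formulation.** Let $z$ range over the generators of all the groups, embedded in $\mathbb R^n$. Minimize $\sum_{z,i}t_{zi}$ subject to
$$W=\sum_zu_zz^T,\qquad\mathrm{diag}\Big(\sum_z\lambda_zzz^T\Big)\le\mathbf 1,\qquad\begin{pmatrix}\lambda_z&u_{zi}\\u_{zi}&t_{zi}\end{pmatrix}\succeq0.$$
This is the usual SOCP form of an A-optimal design problem [27]. For fixed $\lambda$, let $A$ have rows $\sqrt{\lambda_z}\,z^T$. The optimum is then $\min\{\|U\|_F^2:UA=W\}=F_W(A^TA)$. So the value equals that of the strategy formulation above. There are at most $ngC^\ell+n$ blocks.

After enlarging $C$, all three counts are at most $n^2C^\ell$. For part 3, replace each $\mathcal C_B$ in the first two constructions by the full semidefinite cone. ∎
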